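# Inverting a Steady State Without the Graph

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Steady-state inversion asks for node scores under which a score-biased random walk on a directed graph has a prescribed stationary distribution. Existing algorithms need the graph and its weights. We show that an algorithm that can apply its scores to a user needs neither. If each score is lowered according to the time spent at its node, a single walk drives the scores to an approximate solution in polynomially many clicks on every feasible instance. No assumption on mixing is made. With teleportation, the number of clicks is nearly linear in the number of nodes, which is optimal up to logarithmic factors.

The proof identifies the walk with a coin circulating in an exchange economy, and rests on a concentration inequality whose constants do not depend on the graph. The same potential function gives a law of large numbers for the true self-avoiding walk and the least-visited-neighbor walk on every finite strongly connected graph. Their visit frequencies approach the equilibrium prices of a linear market, and converge exactly when that equilibrium is unique.

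## 1. INTRODUCTION

A user who follows recommendations performs a random walk on a directed graph, and the popularity of the items is the steady state of that walk. Kumar, Tomkins, Vassilvitskii, and Vee [14] asked how to run this backwards. Each item $j$ receives a score $s_j$, a user at $i$ moves to $j$ with probability proportional to $w_{ij}s_j$, and the scores must produce a given steady state $p$. They gave an approximation algorithm that works whenever $p$ is *consistent*, that is, stationary for some chain on the graph.

Their first assumption is that the graph and the weights are known, and later algorithms share it. Yet the weights describe how users react to what they are shown, which is hard to know. It is much easier for a site to promote or demote items and to count visits. This suggests a question:

*Can a steady state be inverted by watching only how much each node is visited?*

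The obvious rule is to demote whatever has been visited too much. There are two reasons to doubt it. Demoting a node also starves the nodes downstream of it, so the feedback may oscillate. Moreover, the usual analyses of such feedback wait for the chain to mix, and on a directed graph this can take exponential time.

Our main result is that the rule works on every consistent instance. For a graph with $n$ nodes we prove the following.

1. One user and one counter per node suffice to invert the steady state to accuracy $\epsilon$, using $\tilde O(n^2/(p_{\min}\epsilon^4))$ clicks. If the user teleports with probability $\lambda$, then $\tilde O(n/(\lambda\epsilon^4))$ clicks suffice, however many edges there are (Theorem 4). Scalability and teleportation were both raised as open directions in [14].
2. If entire steady states can be observed, logarithmically many observations suffice at fixed accuracy (Theorem 13).
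3. The classical self-repelling walks have limiting frequencies $p$ if and only if $p$ is consistent. For every $p$, their frequencies approach the equilibria of an explicit linear exchange market (Theorem 16 and Corollary 18).

Two small examples show what is at stake. On a path with four nodes, the only chain with a uniform stationary distribution never crosses the middle edge, so it does not mix at all. Still, the walk that always moves to its least-visited neighbor has uniform limiting frequencies. Now take two adjacent nodes and attach two leaves to each. Here the market has an interval of equilibria, and the frequencies of the same walk oscillate forever.

The main tool is Theorem 8, which holds for an arbitrary random-utility model at each node. It shows that a potential measuring the distance from equilibrium, which could be of order $t$ after $t$ clicks, is only about $n\log t$.

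## 2. RELATED WORK

The problem and the consistency condition are from [14]. Maystre and Grossglauser [17] gave a likelihood formulation. Qu, Galichon, Gao, and Ugander [18] identified such problems with matrix scaling and analyzed Sinkhorn's algorithm for them. These methods, like the faster scaling algorithms surveyed in [18], take the matrix as input.

Our score rule has the form of the self-repellent walk of Doshi, Hu, and Eun [8]. They start from a reversible chain whose stationary distribution is already $p$, and show that repulsion lowers its asymptotic variance. Hu, Ma, and Eun [11] allow non-reversible samplers, provided the sampler can be aimed at any target. Ding and Anantharam [6] bound vertex and edge discrepancies for a self-avoiding walk built on a given chain. In all three works a chain with the right steady state is supplied in advance, whereas finding one is our problem. Lee, Kang, and Eun [15] sample on directed graphs, but their walker relocates to earlier positions.

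The true self-avoiding walk is due to Amit, Parisi, and Peliti [2]. The least-visited-neighbor walk, or *node counting*, can have superpolynomial cover time [13]. We know of no earlier description of the limiting frequencies of either walk on general graphs.

Linear exchange markets go back to Gale [9]. Brânzei, Devanur, and Rabani [4] proved that lazy proportional response, which maintains a bid on every edge, converges in such markets. Our process maintains one number per good and moves a single coin.

Several ingredients are borrowed. Writing a proportional choice as a race of exponential variables is classical [19]. Exponential holding times make self-repelling walks tractable in [10]. For an ordinary Markov chain, our potential is the Dirichlet form familiar from Donsker–Varadhan theory [7]. Comparing a process with a forward and a backward process is in the spirit of Lyons and Zheng [16], and fluid limits come from queueing theory [5]. For symmetric weights, the update in Theorem 13 is the scaling iteration of [12], and we analyze it with the usual Sinkhorn potential [1].

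## 3. PRELIMINARIES

The nodes are $1,\dots,n$, with $n\ge2$. For a nonnegative vector $N$, write $N(S)=\sum_{j\in S}N_j$, $|N|=\sum_jN_j$, and $\hat N=N/|N|$. Quotients and roots of vectors are taken coordinatewise. The notation $\tilde O$ hides factors polylogarithmic in all parameters.

We allow the weights to be random. At each visit to $i$, the user draws a fresh weight vector $w$ from a distribution that depends only on $i$. We write $\Pr_i$ and $\mathbf E_i$ for this draw. The *slate* $M=\{j:w_j>0\}$ is nonempty, and the nonzero weights lie in $[1,W]$. Positive scores $s$ define the transition matrix
$$T_s(i,j)=\mathbf E_i\left[\frac{w_js_j}{\sum_k w_ks_k}\right].$$
The graph has an edge $(i,j)$ if $\Pr_i[j\in M]>0$, and $q$ denotes the least of these positive probabilities. We assume that the graph is strongly connected, so $T_s$ has a unique stationary distribution $\pi_s>0$.

Deterministic weights give the model of [14], with $q=1$. *Teleportation at rate $\lambda$* means that with probability $\lambda$ the slate is a single node, drawn from a distribution that does not depend on $i$.

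Let $p$ be a target distribution with least entry $p_{\min}>0$.

DEFINITION 1 (CONSISTENCY). *Draw $I\sim p$ and a slate $M$ at $I$. The target $p$ is* consistent *if some randomized choice $J\in M$ has distribution $p$. The chain $Q(i,j)=\Pr_i[J=j]$ is then called a* witness.

PROBLEM 2 (BLIND INVERSION). *We are given a consistent $p$ and bounds on the numerical parameters, but neither the graph nor the weights. We may change the scores between the clicks of one user, and we see which nodes are visited. Find an* $\epsilon$-solution, *that is, scores with $\|pT_s-p\|_1\le\epsilon$.*

This is the one-step criterion of [14, Theorem 5]. Its coordinatewise form follows on replacing $\epsilon$ by $\epsilon p_{\min}$. With teleportation, $T_s$ contracts the $\ell_1$ distance between distributions by $1-\lambda$, so an $\epsilon$-solution also has $\|\pi_s-p\|_1\le\epsilon/\lambda$.

Our bounds use one further parameter. With $I$ and $M$ as in Definition 1, put
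$$\mathcal D(g)=\mathbf E\Big[g_I^2-g_I\min_{j\in M}g_j\Big],\qquad \gamma=\inf\frac{\mathcal D(g)}{\operatorname{Var}_p(g)},$$
where the infimum is over nonconstant vectors $g\ge0$.

LEMMA 3. *Let $p$ be consistent. Then $2qp_{\min}/n\le\gamma\le2$. Also, $\gamma$ is at least the spectral gap $\inf_g \frac12\mathbf E(g_I-g_J)^2/\operatorname{Var}_p(g)$ of every witness, and $\gamma\ge\lambda/2$ under teleportation. For every nonzero $N\ge0$,*
$$\|\hat N-p\|_1^2\le \frac{4\,\mathcal D(\sqrt{N/p})}{\gamma\,|N|}.\tag{1}$$

PROOF. Let $J$ be as in Definition 1, and let $m=\min_{j\in M}g_j\le g_J$. Then
$$\mathcal D(g)\ge\mathbf E[g_I^2-g_Ig_J]=\tfrac12\mathbf E(g_I-g_J)^2,$$
which gives the claim about witnesses. Since $\mathbf Em^2\le\mathbf Eg_J^2=\mathbf Eg_I^2$, we also have $\mathcal D(g)\ge\frac12\mathbf E(g_I-m)^2$. The teleportation steps alone contribute at least $\frac\lambda2\operatorname{Var}_p(g)$ to this expression.

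In general, take a simple path from a maximizer of $g$ to a minimizer. Then
$$\mathbf E(g_I-m)^2\ge qp_{\min}\sum_{(i,j)\in\text{path}}(g_i-g_j)_+^2\ge\frac{qp_{\min}}n(\max g-\min g)^2\ge\frac{4qp_{\min}}n\operatorname{Var}_p(g).$$
The indicator of a node with $p_i\le1/2$ shows that $\gamma\le2$.

Finally, let $\theta=\sum_j(p_j\hat N_j)^{1/2}$. By Cauchy–Schwarz,
$$\|\hat N-p\|_1^2\le(2-2\theta)(2+2\theta)=4\operatorname{Var}_p(\sqrt{N/p})/|N|.\qquad\square$$

## 4. BLIND INVERSION

We now state the main result.

THEOREM 4. *Let $p$ be consistent and let $0<\epsilon,\delta<1$. Suppose that*
$$\alpha\ge\frac{64\log(4nW)}{\gamma\epsilon^2},\qquad t\ge\frac{256\,\alpha L}{\epsilon^2},\qquad\text{where } L=\frac n2\log\frac{e^3(n+t)W}{q\,p_{\min}}+\log\frac2\delta .$$
*Then, from any starting node and with probability at least $1-\delta$, Algorithm 1 returns an $\epsilon$-solution and its counters satisfy $\|\hat N-p\|_1\le\epsilon/4$.*

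**Algorithm 1** Blind steady-state inversion

1. Draw each $N_j$ independently and uniformly from $(0,1)$. Set $s_j\leftarrow(p_j/N_j)^\alpha$.
2. Let $i$ be the user's node. Add an independent exponential variable of mean 1 to $N_i$, truncated so that the total added so far is at most $t$.
3. Set $s_i\leftarrow(p_i/N_i)^\alpha$.
4. If the total added is $t$, return $s$. Otherwise let the user click once and go to step 2.

The number of clicks is Poisson with mean $t$, and each click changes one score. Thus $\tilde O(n/(\gamma\epsilon^4))$ clicks suffice. Either of the bounds $\gamma\ge2qp_{\min}/n$ and $\gamma\ge\lambda/2$ can be used to set the parameters without knowing the graph.

We prove the theorem by viewing the counters as prices in a market.

### 4.1 Reduction to a market

A *market* assigns to each node $i$ a distribution of nonzero utility vectors $U\ge0$. Its graph has an edge $(i,j)$ if $\Pr_i[U_j>0]>0$, and we require it to be strongly connected. For $N\ge0$, let
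$$c_U(N)=\min_{j:U_j>0}N_j/U_j .$$
A node attaining this minimum is a *best choice* at $N$. A positive distribution $\pi$ is an *equilibrium* if, for $I\sim\pi$ and $U$ drawn at $I$, some randomized best choice $J^*$ at $\pi$ has distribution $\pi$.

These are the usual competitive equilibria. There is one unit of each good $i$, owned by agents whose linear utilities have the given distribution. At prices $\pi$, the agents spend their income on goods with the most utility per unit price, and $J^*\sim\pi$ says that all markets clear.

LEMMA 5. *Every market has an equilibrium.*

PROOF. Let $\mathcal T(N)$ be the set of matrices $(\Pr_i[J=j])_{ij}$ of randomized best choices at $N$. By max-flow min-cut, a stochastic matrix $T$ lies in $\mathcal T(N)$ exactly when
$$T(i,S)\le{\Pr}_i[S\text{ contains a best choice at }N]\quad\text{for all }i,S.$$
The right side is upper semicontinuous in $N$ by Fatou's lemma. So $\mathcal T$ has nonempty convex values and a closed graph. Kakutani's theorem gives a distribution $\pi$ and $P\in\mathcal T(\pi)$ with $\pi P=\pi$.

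Suppose $S=\{j:\pi_j=0\}$ is nonempty, and take an edge $(i,j)$ entering $S$. Whenever $U_j>0$, every best choice lies in $S$. Hence $\pi(S)\ge\pi_iP(i,S)>0$, a contradiction. $\square$

The *coin walk* of a market is the following process in continuous time. The counters $N(0)$ are uniform on $(0,1)^n$, and the counter of the current node grows at unit rate. At the times of a Poisson process of rate 1, the walk draws $U$ at its current node and moves to the best choice at $N$. Ties go to the smallest index.

Algorithm 1 runs the coin walk of the market
$$U_j=p_j\,(w_j/\eta_j)^{1/\alpha},\tag{2}$$
where the $\eta_j$ are independent exponential variables of mean 1. Indeed, the best choice minimizes $\eta_j/(w_js_j)$ over the slate. Given $w$, it therefore equals $j$ with probability proportional to $w_js_j$.

### 4.2 A potential function

Fix a market and any positive *reference distribution* $\rho$. Draw $I\sim\rho$ and draw $U$ at $I$. For $N\ge0$, define
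$$x=N/\rho,\qquad R=R(N)=\frac{c_U(N)}{c_U(\rho)},\qquad A(N)=\mathbf E\sqrt{x_IR},\qquad \Psi_\rho(N)=|N|-A(N).$$
Note that $\min x\le R\le\max x$, that $\mathbf Ex_I=|N|$, and that $A$ is nondecreasing in each coordinate.

LEMMA 6. *Let $0\le N'\le N$, let $d=(N-N')/\rho$, and let $J$ be a best choice at $N$. Then $R(N)-R(N')\ge d_J$. If $N>0$ and $r=\sqrt{R(N)/x_I}$, then*
$$A(N)-A(N')\ge\tfrac12\,\mathbf E\big[r\,d_I+r^{-1}d_J\big].$$

PROOF. For the first claim,
$$c_U(N)-c_U(N')\ge(N_J-N'_J)/U_J=d_J\,\rho_J/U_J\ge d_J\,c_U(\rho).$$
For the second, the inequality of arithmetic and geometric means gives
$$\sqrt{(x_I-d_I)R(N')}\le\frac{r(x_I-d_I)+r^{-1}(R(N)-d_J)}2=\sqrt{x_IR(N)}-\frac{rd_I+r^{-1}d_J}2 .$$
Now take expectations. $\square$

When the reference is an equilibrium, the potential is nonnegative and can vanish only at equilibria.

LEMMA 7. *Let $\rho=\pi$ be an equilibrium, with choice $J^*$. For every $N\ge0$, we have $R\le x_j$ for each best choice $j$ at $\pi$. Moreover,*
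$$2\Psi_\pi(N)=H+\Phi,\quad\text{where}\quad H=\mathbf E(\sqrt{x_I}-\sqrt R)^2,\quad \Phi=|N|-\mathbf ER=\mathbf E[x_{J^*}-R]\ge0 .$$
*If $N$ is a distribution and $\Psi_\pi(N)=0$, then $N$ is an equilibrium.*

PROOF. If $j$ is best at $\pi$, then $c_U(N)\le N_j/U_j=x_jc_U(\pi)$. The identities follow from $\mathbf Ex_I=\mathbf Ex_{J^*}=|N|$.

If $\Psi_\pi(N)=0$, then $x_I=R=x_{J^*}$ almost surely. Suppose $N_j=0$ and $(i,j)$ is an edge. Then $R=0$ with positive probability given $I=i$, so $N_i=0$. Strong connectivity therefore forces $N>0$. The equality $R=x_{J^*}$ says that $J^*$ is a best choice at $N$. Finally,
$$\sum_iN_i{\Pr}_i[J^*=j]=\mathbf E[x_I\mathbf 1_{J^*=j}]=x_j\pi_j=N_j.\qquad\square$$

### 4.3 Rate of convergence

THEOREM 8. *For every market, reference distribution $\rho$, and starting node, the coin walk satisfies*
$$\mathbf E\exp\Psi_\rho(N(t))\le\rho_{\min}^{-1/2}\big(e^3(1+t/n)\big)^{n/2}.$$
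*In particular, with probability at least $1-\delta$,*
$$\Psi_\rho(N(t))\le\Lambda_\rho:=\frac n2\log\big(e^3(1+t/n)\big)+\log\frac1{\delta\sqrt{\rho_{\min}}}.$$

The idea is to compare the walk with the geometric mean of two other processes, one run forward from time $0$ and one run backward from time $t$. The backward process can be defined because the counters at every earlier time can be recovered by subtraction. The main cost of the comparison is the volume of the set of possible final counters.

PROOF. For $N>0$, let $J$ be the choice made by the walk at $N$, let $T_{ij}(N)=\Pr_i[J=j]$, and let $r$ be as in Lemma 6. Define forward and backward rates
$$f_{ij}(N)=\mathbf E_i[r\,\mathbf 1_{J=j}],\qquad b_{ji}(N)=\frac{\rho_i}{\rho_j}\,\mathbf E_i[r^{-1}\mathbf 1_{J=j}],$$
with totals $f_i=\sum_jf_{ij}$ and $b_j=\sum_ib_{ji}$. They are locally bounded on the open orthant. By Cauchy–Schwarz,
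$$T_{ij}^2\le f_{ij}\,b_{ji}\,\rho_j/\rho_i.\tag{3}$$

A *trajectory* $\omega$ consists of an integer $k\ge0$, jump times $0<t_1<\dots<t_k<t$, and nodes $i_0,\dots,i_k$, where $i_0$ is the starting node. Consecutive nodes may be equal. We integrate over trajectories using Lebesgue measure for the times and counting measure for everything else.

Let $X(u)$ be the position of $\omega$ at time $u$, and let $\ell_\omega(u)$ be its vector of occupation times. With initial counters $z$, we have $N(u)=z+\ell_\omega(u)$. The pair $(z,\omega)$ has density
$$e^{-t}\prod_{m=1}^kT_{i_{m-1}i_m}(N(t_m)),\qquad z\in(0,1)^n.$$

Between jumps, apply Lemma 6 with $N=N(u)$ and $N'=N(u-h)$, and let $h\downarrow0$. This shows that the derivative of $A(N(u))$ is at least $\frac12(f+b)_{X(u)}(N(u))$ for almost every $u$. Since $A(N(u))$ is nondecreasing and $\Psi_\rho(z)\le n$,
$$\Psi_\rho(N(t))\le n+t-\frac12\int_0^t(f+b)_{X(u)}(N(u))\,du.\tag{4}$$
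Put
$$F=e^{-\int_0^tf_{X(u)}(N(u))du}\prod_{m}f_{i_{m-1}i_m}(N(t_m)),\qquad B=e^{-\int_0^tb_{X(u)}(N(u))du}\prod_{m}b_{i_mi_{m-1}}(N(t_m)).$$
The ratios $\rho_j/\rho_i$ in (3) telescope along $\omega$. Hence (3), (4), and Cauchy–Schwarz give
$$\mathbf E e^{\Psi_\rho(N(t))}\le e^n\iint\sqrt{FB\rho_{i_k}/\rho_{i_0}}\;d\omega\,dz\le \frac{e^n}{\sqrt{\rho_{\min}}}\Big(\iint F\Big)^{1/2}\Big(\iint\rho_{i_k}B\Big)^{1/2}.$$

For fixed $z$, the function $F$ is the trajectory density of the process that raises its current counter at unit rate and jumps with rates $f_{ij}$. So $\iint F\le1$.

For the second integral, fix $\omega$ and substitute $y=z+\ell_\omega(t)$. This is a translation, and $y$ lies in $\Sigma=\{y>0:|y|\le t+n\}$. Now exchange the integrals, and fix $y$ and the final node $i_k=j$. Consider the process that starts at node $j$ with counters $y$, *lowers* its current counter at unit rate, jumps with rates $b$, and is killed when a counter reaches zero. Then $B$ is the density with which this process traces $\omega$ in reverse. Its integral over these trajectories is therefore at most 1. Hence
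$$\iint\rho_{i_k}B\le\sum_j\rho_j\operatorname{vol}(\Sigma)=\frac{(t+n)^n}{n!}\le\big(e(1+t/n)\big)^n .$$
This proves the first bound. The second is Markov's inequality. $\square$

### 4.4 Algorithm analysis

In this section the market is (2), with $\alpha\ge1$, and $\pi$ is an equilibrium of it. We apply Theorem 8 twice. With reference $p$, it shows that the counters are nearly proportional to $p$. With reference $\pi$, it shows that they are nearly stationary for the current scores.

LEMMA 9. *Let $\kappa=\log(4nW)/(2\alpha)$. For every $N>0$,*
$$\mathcal D(\sqrt{N/p})\le\kappa|N|+\max\{\Psi_p(N),0\}.$$

PROOF. Take $\rho=p$ and condition on $I$ and $w$. Let $k$ minimize $x$ on the slate. Put $\zeta_j=\eta_j/w_j$ for $j\in M$, and $Z=\zeta_k/\min_j\zeta_j$. Since $c_U(N)=\min_jx_j\zeta_j^{1/\alpha}$, we have $R\le x_kZ^{1/\alpha}$.

For $j\ne k$, we have $\Pr[\zeta_k>y\zeta_j]=w_j/(w_j+yw_k)\le W/y$. Thus $\Pr[Z>y]\le nW/y$ for all $y>0$, and so $\mathbf E\sqrt Z\le2\sqrt{nW}$. Jensen's inequality gives $\mathbf EZ^{1/(2\alpha)}\le e^\kappa$.

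Removing the conditioning, we get $A(N)\le e^\kappa(|N|-\mathcal D(\sqrt x))$. Equivalently, $\mathcal D(\sqrt x)\le(1-e^{-\kappa})|N|+e^{-\kappa}\Psi_p(N)$. $\square$

LEMMA 10. *For every $N>0$, the scores $s=(p/N)^\alpha$ satisfy*
$$\|\hat NT_s-\hat N\|_1^2\le32(\alpha+1)\,\Psi_\pi(N)/|N| .$$

PROOF. Take $\rho=\pi$. Let $S=\{j:(NT_s)_j>N_j\}$ and
$$\Delta=(NT_s)(S)-N(S)=\tfrac12\|NT_s-N\|_1.$$
For $u>0$, obtain $N^+$ from $N$ by multiplying the coordinates in $S$ by $1+u$. Let $J^+$ be the best choice at $N^+$. Then $R(N^+)\ge(1+u\mathbf 1_{J^+\in S})R(N)$. Lemma 7 gives $\mathbf ER(N^+)\le|N|+uN(S)$. With $R$, $\Phi$, and $H$ evaluated at $N$, it follows that
$$\mathbf E[R\,\mathbf 1_{J^+\in S}]\le N(S)+\Phi/u .$$

Passing to $N^+$ multiplies the scores in $S$ by $(1+u)^{-\alpha}$ and leaves the others unchanged. Therefore
$$\mathbf E[x_I\mathbf 1_{J^+\in S}]\ge(1+u)^{-\alpha}(NT_s)(S)\ge(NT_s)(S)-\alpha u|N| .$$
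By Cauchy–Schwarz, $\mathbf E|x_I-R|\le2\sqrt{H|N|}$. Together these bounds give $\Delta\le\Phi/u+\alpha u|N|+2\sqrt{H|N|}$. Taking the infimum over $u$ and using $\Phi+H=2\Psi_\pi(N)$,
$$\Delta\le2\sqrt{|N|}\,\big(\sqrt{\alpha\Phi}+\sqrt H\big)\le\sqrt{8(\alpha+1)\Psi_\pi(N)\,|N|}.\qquad\square$$

LEMMA 11. *We have $\pi_{\min}\ge(qp_{\min}/(nW))^n$.*

PROOF. Let $s=(p/\pi)^\alpha$, and fix an edge $(i,j)$. Put $g_k=\pi_i\Pr_i[j\in M,\,J^*=k]\le\pi_k$. These numbers sum to at least $q\pi_i$, so some $k$ has $g_k\ge q\pi_i/n$.

If $s_j\ge s_k$, then $\pi_j\ge g_j\ge g_k/W$. Otherwise $\pi_j/p_j>\pi_k/p_k$, and so $\pi_j\ge p_{\min}g_k$. In both cases $\pi_j\ge\pi_i\,qp_{\min}/(nW)$. Every node can be reached in at most $n-1$ steps from a node with $\pi_i\ge1/n$, and the claim follows. $\square$

PROOF OF THEOREM 4. Since $\gamma\le2$, we have $\alpha\ge1$. By Theorem 8 and Lemma 11, with probability at least $1-\delta$ the final counters satisfy both $\Psi_p(N)\le L$ and $\Psi_\pi(N)\le L$. Also $|N|\ge t$.

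The hypotheses give $L/t\le\kappa\le\gamma\epsilon^2/128$. By (1) and Lemma 9,
$$\|\hat N-p\|_1^2\le8\kappa/\gamma\le\epsilon^2/16.$$
By Lemma 10, $\|\hat NT_s-\hat N\|_1^2\le64\alpha L/t\le\epsilon^2/4$. Hence
$$\|pT_s-p\|_1\le\|\hat NT_s-\hat N\|_1+2\|\hat N-p\|_1\le\epsilon.\qquad\square$$

### 4.5 Optimality

For constant $\gamma$ and $\epsilon$, the number of clicks in Theorem 4 is optimal up to logarithmic factors.

THEOREM 12. *An algorithm that solves Problem 2 with $\epsilon=1/400$ and success probability $1/2$ needs $\Omega(n/\log n)$ clicks. This holds even for uniform $p$, $W=2$, and teleportation at rate $1/2$.*

PROOF. Let teleportation be uniform. Otherwise, let every node use the same hidden weight vector $w$, chosen once and uniformly from $\{1,2\}^n$. An $\epsilon$-solution satisfies $\sum_j|w_js_j/Z-1/n|\le1/200$, where $Z=\sum_kw_ks_k$. So $nw_js_j/Z\in[0.9,1.1]$ for all but $n/20$ indices, and some threshold on $s$ recovers $w$ outside those indices.

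For large $n$, a fixed $s$ therefore solves at most $(n+1)\sum_{m\le n/20}\binom nm\le2^{n/2}$ instances. With its random bits fixed, an algorithm that sees $k$ clicks has at most $n^k$ outputs. It succeeds with probability at most $n^k2^{-n/2}$. $\square$

### 4.6 Inversion from observed steady states

Suppose instead that we may fix the scores and observe the resulting steady state. Then a square-root correction solves the problem, with no dependence on $\gamma$ or $p_{\min}$.

THEOREM 13. *Let $p$ be consistent. Start from $s=\mathbf 1$ and repeat $s\leftarrow s\sqrt{p/\pi_s}$. All but at most $8\log(nW)/\epsilon^2$ of the iterates are $\epsilon$-solutions.*

PROOF. With $I\sim p$ and $w$ drawn at $I$, let
$$\Theta(s)=\mathbf E\Big[\log\sum_kw_ks_k-\log s_I\Big].$$
Then $\Theta(\mathbf 1)\le\log(nW)$. For $J$ as in Definition 1 we have $\sum_kw_ks_k\ge s_J$, so $\Theta\ge0$.

Write $\pi=\pi_s$, $T=T_s$, and $g=\sqrt{p/\pi}$. Using $\log y\le y-1$ and then the stationarity of $\pi$,
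$$\Theta(sg)-\Theta(s)\le\sum_{i,j}p_iT_{ij}\frac{g_j}{g_i}-1=\sum_{i,j}\pi_iT_{ij}g_ig_j-1=-\frac12\sum_{i,j}\pi_iT_{ij}(g_i-g_j)^2 .$$
Also $(pT-p)_j=\sum_i\pi_iT_{ij}(g_i^2-g_j^2)$. By Cauchy–Schwarz,
$$\|pT-p\|_1^2\le4\sum_{i,j}\pi_iT_{ij}(g_i-g_j)^2.$$
So each round lowers $\Theta$ by at least $\|pT-p\|_1^2/8$. $\square$

## 5. SELF-REPELLING WALKS AND MARKETS

### 5.1 Steering a walk

Suppose that we control the walker and only want it to divide its time according to $p$. The *greedy market* has $U_j=p_j\mathbf 1_{j\in M}$. Its coin walk moves to the node of the slate with the least $N_j/p_j$. Every node of the slate is a best choice at $p$, so $p$ is an equilibrium exactly when it is consistent. With reference $p$,
$$R=\min_{j\in M}x_j,\qquad\Psi_p(N)=\mathcal D(\sqrt{N/p}).\tag{5}$$

Consistency implies $\Pr[M\subseteq S]\le p(S)$ for every set $S$. We measure the slack in this condition by
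$$h=\min_{0<p(S)<1}\frac{p(S)-\Pr[M\subseteq S]}{\min\{p(S),1-p(S)\}} .$$

THEOREM 14. *Let $p$ be consistent. With probability at least $1-\delta$, the coin walk of the greedy market satisfies*
$$\|\hat N(t)-p\|_1\le\min\left\{2\sqrt{\frac{\Lambda_p}{\gamma t}},\ \frac{4\Lambda_p}{ht}\right\}.$$

PROOF. The first bound follows from Theorem 8, (1), and (5). For the second, let $S_y=\{j:x_j>y\}$, and let $m$ be a median of $x_I$. By Lemma 7,
$$2\Psi_p(N)\ge\mathbf E[x_I-R]=\int_0^\infty\big(p(S_y)-\Pr[M\subseteq S_y]\big)\,dy\ge h\,\mathbf E|x_I-m| .$$
Finally, $\mathbf E|x_I-m|\ge\frac12\mathbf E\big|x_I-|N|\big|=\frac12|N|\,\|\hat N-p\|_1$. $\square$

By Lemma 3, the first bound matches, up to logarithms, the usual spectral-gap guarantee of the best Markov chain for $p$ on the graph (compare [3]). The walk never computes that chain. When $h$ is constant, the second bound is $\tilde O(n/t)$, whereas independent samples from the uniform distribution have error of order $\sqrt{n/t}$.

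### 5.2 Connections to market theory

A *finite market* has finitely many utility vectors. This covers every linear exchange economy with a strongly connected graph: the coin paid for good $i$ goes to an owner of $i$ chosen by ownership share, who then spends it.

THEOREM 15. *Let $\pi$ be an equilibrium of a finite market. With probability at least $1-\delta$, its equilibrium allocation has the following properties at the prices $\hat N(t)$ of the coin walk.*

1. *The absolute differences between the agents' spending and their incomes sum to at most $\sqrt{8\Lambda_\pi/t}$.*
2. *The agents could save at most $2\Lambda_\pi/t$ in total by buying other bundles of equal utility.*

*If the nonzero utilities lie in $[1,W]$ and $q$ is the least positive value of $\Pr_i[U_j>0]$, then $\tilde O(n/\epsilon^2)$ trades make both quantities at most $\epsilon$.*

PROOF. Consider one unit of money that, in equilibrium, is earned from good $I$ and spent on $J^*$ by an agent with utility $U$. At prices $N$, the goods sold are worth $x_I$, the goods bought cost $x_{J^*}$, and the cheapest bundle of equal utility costs $R$. So the two quantities are at most $\mathbf E|x_I-x_{J^*}|/|N|$ and $\Phi/|N|$.

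Lemma 7 gives $\Phi\le2\Psi_\pi(N)$. Since $R\le x_{J^*}$, we also have
$$\tfrac12\mathbf E(\sqrt{x_I}-\sqrt{x_{J^*}})^2=|N|-\mathbf E\sqrt{x_Ix_{J^*}}\le\Psi_\pi(N).$$
By Cauchy–Schwarz, $\mathbf E|x_I-x_{J^*}|\le\sqrt{8\Psi_\pi(N)|N|}$. Now apply Theorem 8.

For the last claim, fix an edge $(i,j)$. The owners of $i$ who value $j$ spend at least $q\pi_i/n$ on some good $k$. Since $k$ is a best choice for one of them, $\pi_j\ge\pi_k/W$. Hence $\pi_{\min}\ge(q/(nW))^n$, and $\Lambda_\pi=\tilde O(n)$. $\square$

### 5.3 Unit counters

The classical walks add exactly one to a counter at each visit. Theorem 8 does not apply to them, but the potential still governs their limiting behavior.

Fix a finite market. A *nearly greedy walk* runs in discrete time, and $N_j(t)$ counts its arrivals at $j$ in the first $t$ steps. At each step it draws a fresh $U$ at its current node. It then moves to some $j$ with $U_j>0$ and
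$$N_j(t)/U_j\le c_U(N(t))+\sigma_t,$$
where $\sigma_t/t\to0$ almost surely. Subject to this condition, the move may depend on the whole past in any way.

THEOREM 16. *Almost surely, every limit point of $N(t)/t$ is an equilibrium, and $N(t)/t$ converges if and only if the market has exactly one equilibrium.*

We prove this by passing to a continuous limit. An *agent* is a pair $a=(i,U)$ with $\mu_a=\Pr_i[U]>0$. A *fluid path* is a family of nondecreasing Lipschitz functions $Y_{aj}$ on $[0,1]$ that vanish at 0. With $\bar N_j=\sum_aY_{aj}$, it must satisfy three conditions:

- $|\bar N(u)|=u$ for all $u$;
- $\sum_jY_{aj}=\mu_a\bar N_i$ for each agent $a=(i,U)$;
- for almost every $u$, $\dot Y_{aj}(u)>0$ only if $j$ is a best choice for $U$ at $\bar N(u)$.

LEMMA 17. *For every fluid path and every equilibrium $\pi$, we have $\Psi_\pi(\bar N(1))=0$.*

PROOF. Let $x(u)=\bar N(u)/\pi$ and $v=\dot x$, and let $R_a(u)$ be the value of $R(\bar N(u))$ for agent $a$. The functions $x_i$ and $R_a$ are Lipschitz and nondecreasing, and they vanish at 0. Writing $i$ for the node of $a$, Cauchy–Schwarz gives
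$$A(\bar N(1))=\sum_a\pi_i\mu_a\sqrt{x_i(1)R_a(1)}\ge\int_0^1\sum_a\pi_i\mu_a\sqrt{v_i\dot R_a}\;du .$$

Fix a $u$ at which all derivatives exist and the third condition holds. If $\dot Y_{aj}>0$, then $v_i,v_j>0$, and the first part of Lemma 6 gives $\dot R_a\ge v_j$. Since $\sum_j\dot Y_{aj}=\pi_i\mu_av_i$, the integrand is at least
$$\sum_{\dot Y_{aj}>0}\dot Y_{aj}\sqrt{v_j/v_i}\ \ge\sum_{\dot Y_{aj}>0}\dot Y_{aj}\Big(1+\tfrac12\log v_j-\tfrac12\log v_i\Big)=1 .$$
The logarithms cancel because the flows into and out of each node $k$ both equal $\pi_kv_k$. So $\Psi_\pi(\bar N(1))\le0$, and Lemma 7 gives equality. $\square$

PROOF OF THEOREM 16. Let $C_{aj}(t)$ count the steps up to $t$ at which agent $a=(i,U)$ was drawn and $j$ was chosen. By the strong law for martingales with bounded increments, $\sum_jC_{aj}(t)=\mu_aN_i(t)+o(t)$ almost surely. Fix an outcome on which this holds and $\sigma_t=o(t)$.

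Let $t_k\to\infty$. By Arzelà–Ascoli, the functions $u\mapsto C_{aj}(\lfloor ut_k\rfloor)/t_k$ converge uniformly along a subsequence to nondecreasing Lipschitz functions $Y_{aj}$. These satisfy the first two conditions of a fluid path.

For the third, note that $Y_{aj}=0$ if $U_j=0$. Suppose that $U_j>0$ and that $j$ is not best for $U$ at $\bar N(u)$. For large $k$, throughout a fixed neighborhood of $u$, choosing $j$ would require slack proportional to $t_k$. So $Y_{aj}$ is constant there. Thus $Y$ is a fluid path. By Lemmas 17 and 7, every limit point of $N(t)/t$ is an equilibrium. If there is only one equilibrium, the frequencies converge to it.

Conversely, suppose that $N(t)/t\to\pi$. Then $\pi$ is an equilibrium, so $\pi>0$ and every node is visited infinitely often. The moves $(a,j)$ that occur infinitely often therefore form a strongly connected graph on all the nodes. In each such move, $j$ is a best choice for $a$ at $\pi$.

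Let $\pi'$ be any equilibrium, with choice $J'$, and let $x=\pi'/\pi$. The functions $Y_{aj}(u)=u\,\pi'_i\Pr_i[U,\,J'=j]$ form a fluid path, so $\Psi_\pi(\pi')=0$. By Lemma 7, $x_i=R_a\le x_j$ for each of the moves above. Hence $x$ is constant and $\pi'=\pi$. $\square$

COROLLARY 18. *Fix a finite strongly connected directed graph and a positive distribution $p$. Consider either of the following walks.*

1. *Node counting: move to an out-neighbor with the least $N_j/p_j$, breaking ties arbitrarily.*
2. *The true self-avoiding walk: move to out-neighbor $j$ with probability proportional to $w_{ij}e^{-\beta N_j/p_j}$. Here $\beta>0$ is fixed, and the weights $w_{ij}\in[1,W]$ may depend on the past.*

*Theorem 16 applies to both, with the greedy market. If $p$ is consistent, then $N(t)/t\to p$ almost surely. Otherwise, almost surely $p$ is not a limit point. For uniform $p$, the frequencies tend to uniform exactly when the nodes can be covered by disjoint directed cycles.*

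PROOF. Node counting has $\sigma_t=0$. For the second walk, the conditional probability of slack above $\sigma$ is at most $nWe^{-\beta\sigma}$, so $\sigma_t=O(\log t)$ almost surely by Borel–Cantelli.

If $p$ is consistent, it is an equilibrium. Every limit point is the endpoint of a fluid path, so it is a zero of $\Psi_p$, and by (5) and (1) it equals $p$. If $p$ is not consistent, it is not an equilibrium. Finally, the uniform distribution is consistent exactly when the edges support a doubly stochastic matrix. By Birkhoff's theorem, this holds exactly when they support a permutation matrix. $\square$

In the second example of the introduction, give the leaves on the two sides prices $y$ and $y'$, and give their centers prices $2y$ and $2y'$. After normalization, this is an equilibrium whenever $1/2\le y/y'\le2$. So the frequencies of both walks fail to converge.

## 6. CONCLUSIONS

We showed that a steady state can be inverted by feedback alone. One counter per node and one walk suffice on every consistent instance, even when no chain with the target distribution mixes. The reason is that visit counts behave like prices in an exchange economy, and their distance from equilibrium can be bounded without waiting for the walk to mix.

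Three questions remain. Our upper and lower bounds agree in $n$ up to logarithms, but we have not determined the right dependence on $\epsilon$ and $\gamma$. Theorem 16 gives no rate, and we do not know whether the random increments are necessary for polynomial convergence. Finally, our proofs use utility maximization, so they do not cover all the monotone link functions considered in [14].

## 7. REFERENCES

[1] J. Altschuler, J. Weed, and P. Rigollet. Near-linear time approximation algorithms for optimal transport via Sinkhorn iteration. In *NeurIPS*, 2017.

[2] D. J. Amit, G. Parisi, and L. Peliti. Asymptotic behavior of the "true" self-avoiding walk. *Physical Review B*, 27:1635–1645, 1983.

[3] S. Boyd, P. Diaconis, and L. Xiao. Fastest mixing Markov chain on a graph. *SIAM Review*, 46:667–689, 2004.

[4] S. Brânzei, N. R. Devanur, and Y. Rabani. Proportional dynamics in exchange economies. In *EC*, 2021. arXiv:1907.05037.

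[5] J. G. Dai. On positive Harris recurrence of multiclass queueing networks: A unified approach via fluid limit models. *Annals of Applied Probability*, 5:49–77, 1995.

[6] Q. Ding and V. Anantharam. True self-avoiding walk for accelerating Markov-chain Monte Carlo integration. arXiv:2605.30532, 2026.

[7] M. D. Donsker and S. R. S. Varadhan. Asymptotic evaluation of certain Markov process expectations for large time, I. *Communications on Pure and Applied Mathematics*, 28:1–47, 1975.

[8] V. Doshi, J. Hu, and D. Y. Eun. Self-repellent random walks on general graphs: Achieving minimal sampling variance via nonlinear Markov chains. In *ICML*, 2023. arXiv:2305.05097.

[9] D. Gale. The linear exchange model. *Journal of Mathematical Economics*, 3:205–209, 1976.

[10] I. Horváth, B. Tóth, and B. Vető. Diffusive limits for "true" (or myopic) self-avoiding random walks and self-repellent Brownian polymers in $d\ge3$. *Probability Theory and Related Fields*, 153:691–726, 2012.

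[11] J. Hu, Y.-T. Ma, and D. Y. Eun. Beyond self-repellent kernels: History-driven target towards efficient nonlinear MCMC on general graphs. In *ICML*, 2025. arXiv:2505.18300.

[12] P. A. Knight, D. Ruiz, and B. Uçar. A symmetry preserving algorithm for matrix scaling. *SIAM Journal on Matrix Analysis and Applications*, 35:931–955, 2014.

[13] S. Koenig, B. Szymanski, and Y. Liu. Efficient and inefficient ant coverage methods. *Annals of Mathematics and Artificial Intelligence*, 31:41–76, 2001.

[14] R. Kumar, A. Tomkins, S. Vassilvitskii, and E. Vee. Inverting a steady-state. In *WSDM*, 2015.

[15] C.-H. Lee, M. Kang, and D. Y. Eun. Non-Markovian Monte Carlo on directed graphs. arXiv:1902.00180, 2019.

[16] T. J. Lyons and W. Zheng. A crossing estimate for the canonical process on a Dirichlet space and a tightness result. *Astérisque*, 157–158:249–271, 1988.

[17] L. Maystre and M. Grossglauser. ChoiceRank: Identifying preferences from node traffic in networks. In *ICML*, 2017. arXiv:1610.06525.

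[18] Z. Qu, A. Galichon, W. Gao, and J. Ugander. On Sinkhorn's algorithm and choice modeling. arXiv:2310.00260.

[19] J. I. Yellott. The relationship between Luce's choice axiom, Thurstone's theory of comparative judgment, and the double exponential distribution. *Journal of Mathematical Psychology*, 15:109–144, 1977.
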